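\documentclass[a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmin}{c_{\mathrm{min}}}
\newcommand{\cmax}{c_{\mathrm{max}}}
\newcommand{\dmin}{d_{\mathrm{min}}}

\begin{document}

\title{A Short Regret Proof for Knapsack based Policies in Budget--Limited Multi--Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a budget--limited multi--armed bandit, every pull is paid for out of one fixed budget. The KUBE policy of Tran-Thanh, Chapman, Rogers and Jennings packs the residual budget greedily with arms and pulls a random member of the pack. We give a short, self--contained proof of its logarithmic regret bound. The proof writes off as waste everything spent on arms other than the top--ranked one, and bounds the expected waste by a telescoping sum of logarithms. It needs no conditioning on the total number of pulls and no estimate of its mean. The resulting bound is stronger than the original: the term $(\cmax/\cmin)^2$ disappears and the other constants decrease. The same argument covers fractional KUBE.
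\end{abstract}

\section{Introduction}
\label{Section:intro}

In the multi--armed bandit (MAB) problem of \citet{Robbins1952}, an agent chooses repeatedly among $K$ arms whose reward distributions it does not know. Upper confidence bound (UCB) policies lose only a logarithmic amount of reward against the best arm \citep{Auer2002}, and this rate is unavoidable \citep{Lai1985}. In the \emph{budget--limited} MAB of \citet{TranThanh2010}, each arm also has a cost, and play continues until a budget $B$ runs out. For this model, \citet{TranThanh2012} proposed the policies KUBE and fractional KUBE. Their main result (Theorem~1 of the arXiv version, whose numbering we use) bounds the regret of KUBE by
\begin{equation}
\label{eq:original}
\left(\frac{8}{\dmin^2}+\left(\frac{\cmax}{\cmin}\right)^2\right)S\,\ln\frac{B}{\cmin}
+\left(\frac{\pi^2}{3}+1\right)S+1 .
\end{equation}
Here $\cmin$ and $\cmax$ are the extreme costs, and $\dmin$ and $S$ are gap parameters defined in Section~\ref{Section:analysis}. Their Theorem~7 gives the same bound for fractional KUBE, without the term $(\cmax/\cmin)^2$.

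The original proof takes four lemmas and is built around the random total number of pulls, $T$. Conditionally on $T$, it bounds the chance of not pulling the top--ranked arm, and then the number of pulls of each arm. It next bounds $\E[T]$ from below, and finally converts both estimates into regret. Apart from its length, this route has a gap: $T$ depends on the rewards, so Hoeffding's inequality need not hold once $T$ is fixed (see the end of Section~\ref{Section:analysis}).

Later work offers better accounting for other policies. \citet[Lemma~2]{Xia2015} bound the regret by a gap--weighted sum of pull counts and apply this to Thompson sampling. \citet{Ding2013} and \citet{Flajolet2015} obtain logarithmic bounds for UCB policies with random costs. \citet{Xu2025} replace the time--based analysis by a budget--based one and, as their abstract reports, obtain better parameter dependence for two algorithms of their own design. KUBE itself has an additional difficulty, since it may pull an arm whose index is \emph{below} that of the best arm. We know of no earlier proof of \eqref{eq:original} that simplifies the treatment of these pulls.

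Our proof keeps three known ideas. Separating the top--ranked arm from the rest of the pack, which must fit into a small remainder, comes from \citet[Lemma~5]{TranThanh2012}. Charging each pull its gap is as in \citet{Xia2015}. The count of top--ranked pulls is the argument of \citet{Auer2002}, arranged much as in \citet[Chapters~7 and~8]{Lattimore2020}. All three are worked out in full below, and the only result we quote in the proof is Hoeffding's inequality. Our contributions are:
\begin{itemize}
\item We bound the total \emph{cost} of the pulls that are not top--ranked by a telescoping sum (Lemma~\ref{lemma:filler}). This cost is small enough that their rewards can be ignored, so nothing has to be conditioned on $T$ and $\E[T]$ never appears.
\item We deduce \eqref{eq:original} with $(\cmax/\cmin)^2$ deleted, with $13/2$ in place of $8$, and with $3$ in place of $\pi^2/3+1$. In particular, KUBE satisfies the bound originally given only for fractional KUBE.
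\end{itemize}
Sections~\ref{Section:model} and~\ref{Section:algorithms} recall the model and the two policies. Section~\ref{Section:analysis} contains the whole proof, and Section~\ref{Section:conclusion} closes the paper.

\section{Model Description}
\label{Section:model}

There are $K\ge2$ arms. Arm $i$ has a known cost $c_i$, and its successive pulls return independent, identically distributed rewards $X_{i,1},X_{i,2},\dots$ with unknown mean $\mu_i$. We use the normalisation under which \eqref{eq:original} is stated: rewards lie in $[0,1]$ and $c_i\ge1$. We regard all the $X_{i,s}$ as drawn in advance. Thus $\hat\mu_{i,s}=(X_{i,1}+\dots+X_{i,s})/s$ is defined whether or not arm $i$ is pulled $s$ times.

Let $i(t)$ be the arm pulled at step $t$. The residual budget is given by $B_1=B$ and $B_{t+1}=B_t-c_{i(t)}$. Arm $i$ is \emph{affordable} at step $t$ if $c_i\le B_t$, and only affordable arms may be pulled. The total number of pulls $T$ is therefore at most $B/\cmin$. The expected total reward and the regret of a policy $A$ are
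\[
\E[G(A)]=\E\Big[\sum_{t=1}^{T}\mu_{i(t)}\Big],
\qquad
R(A)=\E[G(A^*)]-\E[G(A)],
\]
where $A^*$ is an optimal policy that knows the means.

\section{The Algorithms}
\label{Section:algorithms}

Both policies are those of \citet{TranThanh2012}. We describe the packing rule first.

\subsection{The Unbounded Knapsack Problem}

In this problem a knapsack of given capacity is filled with items of $K$ types. Each type has a value and a weight and is in unlimited supply. The \emph{density--ordered greedy} rule visits the types in decreasing order of value per unit weight, and takes as many copies of each as still fit. We call the resulting multiset the \emph{pack}. The first type taken is the \emph{leader}, and the items of all other types in the pack are \emph{fillers}. The room left for the fillers is less than the weight of the leader, since otherwise another copy of the leader would fit.

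\subsection{KUBE}

KUBE stops exactly when no arm is affordable. In an initial phase it pulls each arm once, in turn.\footnote{An arm that is unaffordable when its turn comes is skipped, as the budget constraint requires. This happens only if $B<\sum_ic_i$. A skipped arm stays unaffordable, so after the initial phase every affordable arm has been pulled.} At each later step $t$, let $n_{i,t}$ be the number of earlier pulls of arm $i$, and give each affordable arm the \emph{index}
\[
u_{i,t}=\frac1{c_i}\left(\hat\mu_{i,n_{i,t}}+\sqrt{\frac{2\ln t}{n_{i,t}}}\,\right).
\]
KUBE forms the pack for capacity $B_t$, weights $c_i$ and values $c_iu_{i,t}$. The leader is thus an affordable arm of largest index. KUBE then draws one item uniformly from the pack and pulls that arm. In other words, an arm with $m_i$ copies in the pack is pulled with probability $m_i/\sum_km_k$. If the item drawn is a filler, we speak of a \emph{filler pull}.

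\subsection{Fractional KUBE}

Fractional KUBE has the same initial phase, indices and stopping rule, but after the initial phase it always pulls the leader. It makes no filler pulls.

\section{Performance Analysis}
\label{Section:analysis}

As in the original statement, let $I^*$ be the arm of largest density $\mu_i/c_i$, assumed unique, and put $\Delta_j=\mu_{I^*}-\mu_j$ and $\delta_j=c_j-c_{I^*}$. We write
\[
\rho=\frac{\mu_{I^*}}{c_{I^*}},\qquad
\dmin=\min_{j\ne I^*}\Big(\rho-\frac{\mu_j}{c_j}\Big),\qquad
S=\sum_{\Delta_j>0}\Delta_j+\sum_{\delta_j>0}\frac{\delta_j}{c_{I^*}},
\]
and $L=\ln(B/\cmin)$, so that $T\le e^L$. The \emph{gap} of arm $j$ is $g_j=\rho c_j-\mu_j\ge0$.

We assume that $B\ge\cmin$. Nothing is lost by this, since with a smaller budget no arm can be pulled and the regret is zero. The same proviso is implicit in \eqref{eq:original}, which tends to $-\infty$ as $B\to0$.

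\begin{theorem}[Main result 1]
\label{theorem:KUBE}
The regret of KUBE is at most
\[
\frac{13}{2\dmin^2}\,S\,\ln\frac{B}{\cmin}+3S+1 .
\]
In particular, it is at most \eqref{eq:original}.
\end{theorem}

The proof uses the following inequality.

\begin{theorem}[\citealp{Hoeffding1963}]
\label{theorem:hoeffding}
Let $\bar X$ be the average of $s$ independent random variables with values in $[0,1]$ and mean $\mu$. For every $\varepsilon\ge0$, each of $P(\bar X\ge\mu+\varepsilon)$ and $P(\bar X\le\mu-\varepsilon)$ is at most $e^{-2s\varepsilon^2}$.
\end{theorem}

Let $F$ be the total cost of the filler pulls. Let $N_j$ be the number of non--filler pulls of arm $j$ made at steps where $I^*$ is affordable. We need one lemma for each of these quantities, and both lemmas hold for either policy.

\begin{lemma}
\label{lemma:filler}
$\E[F]\le\cmax L$.
\end{lemma}

\begin{lemma}
\label{lemma:leader}
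If $j\ne I^*$, then $\E[N_j]\le 9L/(2g_j^2)+3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:filler}]
Let $F_t$ be the amount spent on a filler at step $t$, and let $\E_t$ denote expectation given the history before that step. This history determines the pack. Suppose that the pack contains a filler. Let it have $M$ items, with the copies of the leader costing $a$ in total and the fillers costing $f$ in total. The room $r=B_t-a$ left for the fillers satisfies $f\le r<\cmax$, so
\[
fB_t=fa+fr\le r(a+f)\le\cmax(a+f).
\]
We have $\E_t[F_t]=f/M$ and $\E_t[c_{i(t)}]=(a+f)/M$. Moreover $M\ge2$, so whichever item is drawn, another remains affordable and $t<T$. Dividing the last display by $MB_t$ therefore gives
\[
\E_t[F_t]\le\cmax\,\E_t\Big[\frac{c_{i(t)}}{B_t}\,\one\{t<T\}\Big].
\]
For all other histories this holds because $F_t=0$ (both sides are read as zero once the policy has stopped). Now take expectations, sum over $t\le e^L$, and use $c_{i(t)}/B_t=1-B_{t+1}/B_t\le\ln(B_t/B_{t+1})$:
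\[
\E[F]\le\cmax\,\E\Big[\sum_{t<T}\ln\frac{B_t}{B_{t+1}}\Big]
=\cmax\,\E\Big[\ln\frac{B}{B_T}\Big]\le\cmax L .
\]
The last inequality holds because a pull is made at step $T$, so $B_T\ge\cmin$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:leader}]
Put $\ell=9L/(2g_j^2)$. Different pulls of arm $j$ have different values of $s=n_{j,t}$, so at most $\ell+1$ of them have $s\le\ell$. Consider a pull counted in $N_j$ with $s>\ell$. It comes after the initial phase, $j$ is the leader and $I^*$ is affordable, so $u_{j,t}\ge u_{I^*,t}$. Hence $u_{I^*,t}<\rho$ or $u_{j,t}\ge\rho$. The first case implies the event
\[
U_t=\Big\{\hat\mu_{I^*,k}<\mu_{I^*}-\sqrt{2\ln t/k}\ \text{ for some }1\le k<t\Big\}.
\]
Since $\rho c_j=\mu_j+g_j$ and $\sqrt{2\ln t/s}\le\sqrt{2L/s}\le2g_j/3$, the second case implies the event
\[
V_s=\big\{\hat\mu_{j,s}\ge\mu_j+g_j/3\big\}.
\]
On every run, therefore,
\[
N_j\le\ell+1+\sum_{t\ge2}\one_{U_t}+\sum_{\ell<s\le e^L}\one_{V_s}.
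\]
Theorem~\ref{theorem:hoeffding} gives $P(U_t)\le t\cdot t^{-4}$, and $P(V_s)\le e^{-2sg_j^2/9}\le e^{-L}$ for $s>\ell$. So each of the two sums has expectation at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:KUBE}]
While $I^*$ is affordable the policy keeps playing, and each pull is a filler pull or is counted in some $N_j$. After that, less than $c_{I^*}$ remains. Thus
\[
B\le\sum_jc_jN_j+F+c_{I^*}.
\]
Since $\mu_i\le\rho c_i$ for every $i$, we have $\E[G(A^*)]\le\rho B$. The expected reward of the policy is at least $\sum_j\mu_j\E[N_j]$. Subtracting, and using $g_{I^*}=0$, $\rho c_{I^*}\le1$ and the two lemmas, we get
\begin{equation}
\label{eq:regret}
R\le\sum_{j\ne I^*}g_j\E[N_j]+\rho\,\E[F]+1
\le\sum_{j\ne I^*}\Big(\frac{9L}{2g_j}+3g_j\Big)+\rho\cmax L+1 .
\end{equation}
It remains to express this in terms of $S$ and $\dmin$. From $g_j=\Delta_j+\mu_{I^*}\delta_j/c_{I^*}$ and $0\le\mu_{I^*}\le1$ we get $\sum_jg_j\le S$. From $c_j\ge1$ we get $g_j\ge\dmin$ for $j\ne I^*$. In particular $\dmin\le S$, and also $\dmin\le\rho\le1$. Hence
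\[
\sum_{j\ne I^*}\frac1{g_j}\le\sum_{j\ne I^*}\frac{g_j}{\dmin^2}\le\frac{S}{\dmin^2},
\qquad
\rho\cmax=\max_j(\mu_j+g_j)\le1+S\le\frac{2S}{\dmin^2}.
\]
Substituting into \eqref{eq:regret} proves the theorem, as $9/2+2=13/2$.
\end{proof}

The bound for the fractional policy now follows at once, again with smaller constants than the original.

\begin{theorem}[Main result 2]
\label{theorem:fractional}
The regret of fractional KUBE is at most
\[
\frac{9}{2\dmin^2}\,S\,\ln\frac{B}{\cmin}+3S+1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem:fractional}]
The preceding proof applies with $F=0$, so the term $\rho\cmax L$ is absent from \eqref{eq:regret}.
\end{proof}

The order $\ln B$ in both theorems cannot be improved. As \citet[Theorem~8]{TranThanh2012} observe, equal costs give the standard MAB, to which the lower bound of \citet{Lai1985} applies.

Finally, we show why we avoid conditioning on $T$; this example plays no part in the proofs above. Lemma~3 of \citet{TranThanh2012} asserts that, given $T$, each arm $j\ne I^*$ is pulled $O(\ln T)$ times in expectation. Take two Bernoulli arms of mean $1/2$ with $c_1=1$ and $c_2=2$, and a large integer $B$. Then $I^*=1$ and the whole budget is spent, so arm $2$ is pulled exactly $B-T$ times. With positive probability, arm $1$ always returns $0$, arm $2$ always returns $1$, and no filler is drawn. On such a run, arm $1$ leads only if $n_{1,t}<8\ln B$ or $B_t=1$, so it is pulled at most $8\ln B+2$ times. Given the resulting value of $T$, arm $2$ is therefore pulled at least $B/2-4\ln B-1$ times. The conditional lemma thus fails, although the regret bound drawn from it is true by Theorem~\ref{theorem:KUBE}.

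\section{Conclusions}
\label{Section:conclusion}

We have proved the regret bounds for KUBE and fractional KUBE by dividing the budget into three parts. The non--filler pulls obey the usual UCB count, the fillers cost at most $\cmax\ln(B/\cmin)$ in expectation, and what is left at the end is worth at most one unit of reward. The argument never uses how the fillers are chosen, so Theorem~\ref{theorem:KUBE} holds for any rule that fills the room left by the leader. For the same reason, it does not explain the advantage of KUBE over fractional KUBE in the experiments of \citet{TranThanh2012}. An explanation would have to take into account the rewards and the information that filler pulls provide.

\end{document}
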